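\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm,enumitem,url}
\setlist{nosep}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}

\title{Reinforcement Learning in Cartesian Products of MDPs:\\ A Tight Fourth-Root Lower Bound for the Non-Episodic Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-episodic factored MDPs whose $m$ components evolve independently and interact only through the reward. Xu and Tewari used independent components to prove the regret lower bound $\Omega(\sqrt{HLT})$, where $H$ bounds the span of the bias vector and $L$ the size of a scope. We raise this bound to $\Omega(m^{1/4}\sqrt{HLT/\log m})$ for large $T$, using components with at most two states and a known pairwise reward. The exponent $1/4$ cannot be improved. When the components have a bounded number of states, the minimax regret is
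\[
\widetilde\Theta\big(\min\{m^{1/4}\sqrt{HLT},\ (HLT^2)^{1/3}\}\big)\qquad\text{for all }T\ge HL.
\]
In particular, the best rate without polynomial dependence on $m$ is $T^{2/3}$. Both effects are specific to the non-episodic setting: for the episodic version of the same class we obtain $\sqrt T$ regret with only logarithmic dependence on $m$.
\end{abstract}

\section{Introduction}

Factored MDPs (FMDPs) describe a large system through $m$ small factors, and they can be learned with regret polynomial in $m$ \citep{osband}. Which polynomial is needed depends on how the factors interact. In the simplest transition structure, a Cartesian product, each factor has its own action and evolves on its own. The reward may still depend on several factors jointly, as it does for a team of agents that move independently and are paid for joint work. This is the transition-independent model of multi-agent planning \citep{becker,scharpff}.

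Cartesian products play a central role in the study of non-episodic FMDPs by \citet{xu}. Write $W$ for the number of values of a factor, $L$ for the size of a scope and $H$ for the span of the bias vector. Their lower bound $\Omega(\sqrt{HLT})$ comes from a product and does not grow with $m$, while their diameter-based upper bounds are linear in $m$. To explain the difference they introduce the \emph{factored span} $Q\in[H,mH]$ and state an upper bound $\widetilde O(Q\sqrt{WLT})$. They observe that $Q=H$ for a product in which each component has its own reward.

Later work sharpened the dependence on $m$ in other cases. For general episodic FMDPs, \citet{tian} and \citet{chen} obtained Bernstein-type bounds with leading factors $m$ and $\sqrt m$, respectively. \citet{rosenberg} proved a lower bound with a factor $\sqrt{m/\log m}$, using factors that act on one another. For products with separate rewards, \citet{talebi} bounded the regret by the sum of the regrets of the components. \citet{wu} study the sample complexity of the related model of weakly coupled MDPs. To our knowledge, for independent dynamics with a joint reward, no earlier lower bound grows polynomially with $m$, and no earlier upper bound in terms of the span or the horizon grows more slowly than $\sqrt m$.

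We determine how far the product lower bound of \citet{xu} can be raised. There are three contributions.
\begin{enumerate}
\item We prove a lower bound of order $\min\{m^{1/4}\sqrt{HLT},(HLT^2)^{1/3}\}/\sqrt{\log m}$ (Theorem~\ref{thm:lower}). The components have at most two states, and the reward is a known average of pairwise terms.
\item We prove an upper bound $\widetilde O(m^{1/4}\sqrt{HWLT}+HmWL)$ for every product FMDP (Theorem~\ref{thm:large}). It rests on a strengthening of the law of total variance. When the components have comparable weights in the reward, the bias has variance $O(H/\sqrt m)$ per step along an optimal trajectory, in place of the usual $O(H)$.
\item We prove an upper bound $\widetilde O((HWLT^2)^{1/3})$, in which $m$ enters only logarithmically (Theorem~\ref{thm:small}). For bounded $W$, the two upper bounds together match the lower bound at every horizon.
\end{enumerate}

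\section{Preliminaries}

\subsection{Non-episodic MDP}

At step $t$ the learner sees a state $s_t$, chooses an action $a_t$ and receives a reward $r_t\in[0,1]$ with mean $R(x_t)$, where $x_t=(s_t,a_t)$. The next state is drawn from $P(x_t)$, and there are no resets. We say that the MDP has \emph{span at most $H$} if the optimality equation
\begin{equation}\label{eq:opt}
\lambda^*+h(s)=\max_a\{R(s,a)+P(s,a)h\}
\end{equation}
has a solution with $sp(h):=\max h-\min h\le H$. Here $\lambda^*$ is the optimal gain and $h$ is a bias vector. The regret is $R_T=\sum_{t\le T}(\lambda^*-r_t)$. The learner knows $T$ and $H\ge1$.

A \emph{controller} is any rule for choosing actions, possibly randomized and history dependent. By \eqref{eq:opt}, every controller satisfies
\begin{equation}\label{eq:super}
\E\Big[\sum_{t=1}^{\tau}(R(x_t)-\lambda^*)+h(s_{\tau+1})\Big]\le h(s_1),
\end{equation}
with equality for a policy that is greedy in \eqref{eq:opt}.

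\subsection{Product FMDP}

\begin{defn}[Product FMDP]
A product FMDP has states $\prod_{i=1}^m\mathcal S_i$, actions $\prod_{i=1}^m\mathcal A_i$ and transitions
\[
P(s'\mid x)=\prod_{i=1}^mP_i(s'[i]\mid x[i]),\qquad x[i]=(s[i],a[i]).
\]
Its reward is the average of $l$ individually observed terms with values in $[0,1]$. The law of the $j$th term depends only on a set $Z_j$ of state and action coordinates, called its scope, and its mean is $R_j(x[Z_j])$. The scopes are known. We assume that $|\mathcal S_i|\le W$ and that each $x[i]$ and each $x[Z_j]$ takes at most $L$ values.
\end{defn}

Averaging is the reward normalization of \citet{chen}, \citet{rosenberg} and \citet{talebi}. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(mlLT)$, and $C$ denotes a universal constant.

\paragraph{Weights.} Let every scope meet at most $q\ge1$ components. Coordinates with a single value can be removed from the scopes, so we may take $q\le\log_2L$. Let $w_i$ be the fraction of the scopes that meet component $i$. Every mean reward with these scopes satisfies
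\begin{equation}\label{eq:lip}
|R(x)-R(x')|\le\sum_iw_i\one\{x[i]\ne x'[i]\},\qquad \sum_iw_i\le q.
\end{equation}

\paragraph{Slots and increments.} We reveal the next state one coordinate at a time. The coordinate $s_{t+1}[i]$ is the \emph{outcome} of \emph{slot} $(t,i)$, and slots are ordered lexicographically.

Fix product transitions $\tilde P$ and a function $f$ on states. Let $g_{t,i}$ be the mean of $f(s')$ when $s'[j]=s_{t+1}[j]$ for $j\le i$ and the other coordinates are drawn from $\tilde P(x_t)$. The \emph{increment} of $f$ is $\xi_{t,i}=g_{t,i}-g_{t,i-1}$. Just before slot $(t,i)$, it is a known function $\xi_{t,i}(y)$ of the outcome $y$. It has mean zero under $\tilde P_i(x_t[i])$, and we write $v_{t,i}$ for its variance under that law. Then
\begin{equation}\label{eq:inc}
\sum_i\xi_{t,i}=f(s_{t+1})-\tilde P(x_t)f,\qquad |\xi_{t,i}|\le sp(f).
\end{equation}

\section{Lower Bound and Factored Span}

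\begin{thm}[Lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $m\ge82$, $L\ge73^2$, $H\ge1$ and $T\ge HL$. There is a family of communicating product FMDPs with $m$ components, $W=q=2$, $l\le m$ and span at most $H$, all with the same deterministic reward, such that every algorithm has
\[
\E R_T\ge\frac{c}{\sqrt{\ln m}}\min\big\{m^{1/4}\sqrt{HLT},\ (HLT^2)^{1/3}\big\}
\]
for some member of the family and some initial state.
\end{thm}

\paragraph{Slow components with a small span.} Like \citet{xu}, we take $n$ independent two-state MDPs of the kind introduced by \citet{jaksch}. Each changes state about once in $1/\delta$ steps. If the reward is the fraction of components in state $1$, the regret has order $\sqrt{LT/\delta}$ and the span has order $1/\delta$.

This fraction typically lies in a window of width $O(n^{-1/2})$. We clip the reward to that window. The regret keeps its order, but the span falls to about $1/(\delta\sqrt n)$. So we can afford $1/\delta\approx H\sqrt n$, which gives the factor $n^{1/4}$.

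\paragraph{Clipping with pairwise rewards.} The clipped reward depends on all components, so it is not a legal factored reward. We obtain it as the maximum of a pairwise reward over auxiliary actions. These actions route the components in state $1$ through a network to a limited number of paying outputs. A network of linear size loses only a constant factor when the terms are averaged.

\medskip
The proof is in Appendix~\ref{app:lower}. The construction also shows that the identity $Q=sp(h)$ for products requires separate rewards. Recall that $Q(h)=\sum_isp_i(h)$, where $sp_i(h)$ is the largest change in $h$ caused by changing $s[i]$ alone.

\begin{prop}\label{prop:Q}
If $T\ge m^{3/2}HL$, the FMDPs in Theorem~\ref{thm:lower} have $Q(h)=\Omega(H\sqrt m/\ln m)$, although $sp(h)\le H$.
\end{prop}

\section{Algorithms}

We use one algorithm for long horizons and another for short ones. Both work in episodes of their own making.

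\paragraph{Confidence set.} Let $\He(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$ be the squared Hellinger distance, and put
\[
\iota=3\ln(2mlLT),\qquad d=4WL\iota^2.
\]
For an entry of a transition or reward table, let $N$ be its number of visits before episode $k$, and let $N^+=\max\{1,N\}$. Let $\hat P_i$ and $\hat R_j$ be the empirical estimates, chosen arbitrarily when $N=0$. The set $\mathcal M_k$ consists of the product FMDPs with the given scopes that satisfy, entry by entry,
\[
\He(\hat P_i,P_i')\le W\iota/N^+,\qquad |\hat R_j-R_j'|\le\sqrt{\iota/N^+}.
\]
For a step $t$ in episode $k$, put $e_{t,i}=4W\iota/N^+$, with the count taken at the pair $x_t[i]$. At this pair, any two members of $\mathcal M_k$ have transition laws within squared Hellinger distance $e_{t,i}$.

\subsection{Long horizons}

The first algorithm is REGAL.C \citep{bartlett} with the confidence set above. What is new is its analysis.

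\begin{alg}[Factored REGAL.C]\label{alg:large}
At the start of episode $k$, choose $M_k\in\mathcal M_k$ and a solution $(\lambda_k,h_k)$ of its optimality equation that maximize $\lambda_k$ subject to $sp(h_k)\le H$. Follow the greedy policy, or act arbitrarily if there is no feasible choice. End the episode after $\tau=\lceil\sqrt{HT/L}\rceil$ steps, or as soon as a state-action pair of some component has been visited $N^+$ times within the episode.
\end{alg}

\subsection{Short horizons}

When $m$ is large, small errors in the components add up, and the true and planned laws of the joint trajectory can be almost disjoint. The second algorithm, ITRL (Imagined-Trajectory RL), is designed so that these two laws never have to be compared. It feeds its policy an \emph{imagined} state. Most components are \emph{attached}, meaning that their imagined state copies the real one. A few are simulated instead, with a slight tilt toward favorable outcomes. Their good luck pays for the model errors of the attached components.

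The tilt, and the lottery that is repeated whenever a fixed amount of variance has accumulated, are adapted from the attack of \citet{haitner} on many-turn coin-flipping protocols. Our analysis has to account for the unknown law of the attached components.

\begin{alg}[ITRL, with parameters $\tau$ and $\eta\le1/2$]\label{alg:small}
Use episodes of length $\tau$, the last possibly shorter. At the start of episode $k$, choose $M_k\in\mathcal M_k$ to maximize the optimal expected total reward of the episode from the current state. Let $V_t$ and $\pi_t$ be its optimal finite-horizon values and policy. Set the imagined state $\hat s$ to the real state, attach every component, and begin a \emph{stage} for each.

The quantities $\xi_{t,i}$, $v_{t,i}$ and $e_{t,i}$ are computed along the imagined trajectory, from $M_k$ and $f=V_{t+1}$. Put $\bar\xi_{t,i}=\xi_{t,i}/(\tau w_i)$ and $\bar v_{t,i}=v_{t,i}/(\tau w_i)^2$, with $0/0=0$. At step $t$, play $\pi_t(\hat s_t)$, observe $s_{t+1}$, and do the following for $i=1,\dots,m$.
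\begin{enumerate}
\item If $i$ is attached and this is the first slot of its stage, then with probability $\eta$ detach it and declare it \emph{lucky} for this stage.
\item If $i$ is attached, set $\hat s_{t+1}[i]=s_{t+1}[i]$. Otherwise let $\tilde p$ be its transition law in $M_k$ at the imagined pair. Draw $\hat s_{t+1}[i]$ from $\tilde p(y)(1+\bar\xi_{t,i}(y)/256)$ if $i$ is lucky, and from $\tilde p$ if it is not.
\item End the stage of $i$ if (a) its $\bar v$'s in this stage sum to at least $1024$, or (b) its $e$'s in this episode sum to more than $1/64$, or (c) the episode ends. If (b) holds, detach $i$. The next stage begins at its next slot.
\end{enumerate}
A detached component stays detached until the episode ends. The estimates use the real observations only.
\end{alg}

We show in Appendix~\ref{app:small} that $|\bar\xi_{t,i}|\le1$, so the tilted law is a probability distribution.

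\section{Matching Upper Bounds}

\subsection{A sharper law of total variance}

The usual total variance argument \citep{azar,fruit} says that the bias needs about $H$ steps to accumulate variance $H^2$. In a product it needs much longer.

\begin{prop}[Variance under an optimal policy]\label{prop:var}
Let a product FMDP satisfy \eqref{eq:opt} with $sp(h)\le H$. Run its greedy policy, and take increments with $f=h$ and its own transitions. Let $I\subseteq[m]$ and let $\omega>0$ satisfy $\omega^2\ge\sum_{i\in I}w_i^2$. Start just before any slot $(t_0,i_0)$, with any history. With probability at least $3/4$, the sum of the $v_{t,i}$ with $i\in I$, from that slot through the end of step $t_0+\lfloor H/\omega\rfloor$, is less than $1280H^2$.
\end{prop}

For equal weights and $I=[m]$, this window has $H\sqrt m/q$ steps. The reason is optimality. By simulating about $\sqrt m$ components, a controller can shift the imagined return by one standard deviation, at a cost of $q/\sqrt m$ per step. If the standard deviation were larger, this controller would violate \eqref{eq:super}. The proof is in Appendix~\ref{app:var}.

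\subsection{Regret bounds}

The following results hold for every product FMDP with span at most $H$ and every initial state.

\begin{thm}[Regret of factored REGAL.C]\label{thm:large}
Algorithm~\ref{alg:large} satisfies
\[
\E R_T\le C\big(m^{1/4}\sqrt{qHdT}+Hmd\big).
\]
\end{thm}

\begin{thm}[Regret of ITRL]\label{thm:small}
With $\eta=\frac12\min\{1,(Hd/(qT))^{1/3}\}$ and $\tau=\lceil H/(q\eta)\rceil$, Algorithm~\ref{alg:small} satisfies
\[
\E R_T\le C(q^2HdT^2)^{1/3}.
\]
\end{thm}

The proofs are in Appendices~\ref{app:large} and~\ref{app:small}. If $qT\ge m^{3/2}Hd$, then
\[
Hmd\le m^{1/4}\sqrt{qHdT}\le(q^2HdT^2)^{1/3},
\]
and we use Algorithm~\ref{alg:large}. Otherwise the second inequality is reversed, and we use Algorithm~\ref{alg:small}. Since $q\le\log_2L$, this gives the minimax rate.

\begin{cor}[Minimax regret]
Regret $\widetilde O(\min\{m^{1/4}\sqrt{HWLT},(HWLT^2)^{1/3}\})$ is attainable on every product FMDP with span at most $H$. For fixed $W\ge2$, in the parameter range of Theorem~\ref{thm:lower}, the minimax regret for the worst choice of reward scopes is
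\[
\widetilde\Theta\big(\min\{m^{1/4}\sqrt{HLT},\ (HLT^2)^{1/3}\}\big).
\]
\end{cor}

ITRL pays $H$ each time it restarts the imagined trajectory. In an episodic problem restarts are free, and the polynomial dependence on $m$ in the bounds of \citet{tian} and \citet{chen} disappears.

\begin{cor}[Episodic setting]\label{cor:epi}
In an episodic product FMDP with horizon $\tau$ and $K=T/\tau$ episodes, ITRL with $\eta=\frac12\min\{1,\sqrt{d/K}\}$ has expected episodic regret $O(q\sqrt{\tau dT})=\widetilde O(\sqrt{\tau WLT})$.
\end{cor}

\section{Discussion}

With independent components of bounded size, the lower bound of \citet{xu} can be raised by a factor $m^{1/4}$ and, up to logarithms, by no more. So independence of the dynamics does not make non-episodic learning free of $m$. It does rule out the growth $\sqrt m$ that interacting factors can force \citep{rosenberg}.

The results have three limitations. The lower bound uses $W=2$, and we do not claim that the dependence on $W$ is tight. It assumes a bound on the span rather than on the diameter, and it uses a factored action set and a particular reward graph. Finally, both algorithms optimize over a confidence set. They establish the statistical limit, and we do not claim that they are oracle-efficient.

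\appendix

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:Q}}\label{app:lower}

\paragraph{Parameters.} Put
\[
n=\Big\lfloor\min\Big\{\frac m{82},\Big(\frac T{HL}\Big)^{2/3}\Big\}\Big\rfloor,\qquad A=\lfloor L/2\rfloor,\qquad \Lambda=1+\ln n,
\]
\[
\delta=\frac{\Lambda}{8H\sqrt n},\qquad \epsilon=\frac19\sqrt{\frac{\delta A}T}.
\]
We have $n\ge1$, $\Lambda\le2\sqrt n$ and $T\ge2n^{3/2}HA$. Hence
\begin{equation}\label{eq:par}
\delta\le\frac14,\qquad \delta T\ge\frac{nA}4\ge2,\qquad \frac\epsilon\delta\le\frac1{4\sqrt n}.
\end{equation}
Define
\[
k_0=\max\{0,\lfloor n/2-2\sqrt n\rfloor\},\qquad k_1=\min\{n,\lceil n/2+2\sqrt n\rceil\},
\]
and $\phi(k)=\max\{k_0,\min\{k,k_1\}\}$. Note that $k_1-k_0\le6\sqrt n$.

\paragraph{Transitions.} There are $n$ \emph{machines}, each with states $\{0,1\}$, actions $[A]$ and one special action $b_i$. A machine moves from $1$ to $0$ with probability $\delta$. It moves from $0$ to $1$ with probability $\delta+\epsilon$ under $b_i$, and with probability $\delta$ otherwise. All other components have a single state. The family is indexed by $b\in[A]^n$. All transition probabilities are positive, so each member is communicating and its bias vector is unique up to a constant. Write $|s|$ for the number of machines in state $1$.

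\subsection{The reward}

\begin{lem}\label{lem:reward}
There are at most $80n+1$ single-state components, each with at most $73$ actions, and an average $R(s,y)$ of $l=42n$ pairwise terms with values in $[0,1]$, such that
\[
\rho(s):=\max_yR(s,y)=\mathrm{const}+\phi(|s|)/l.
\]
Here $y$ is the joint action of the single-state components.
\end{lem}

\begin{proof}
\citet{pippenger} proved that for every $n$ there is an acyclic directed graph with $n$ inputs, $n$ outputs, at most $40n$ edges and total degree at most $16$, in which any $k$ inputs can be joined to any $k$ outputs by $k$ vertex-disjoint paths. Discard isolated vertices, which leaves at most $80n$. Add an \emph{entry edge} into each input and an \emph{exit edge} out of each of the first $k_1$ outputs.

Each vertex is a component. Its action is either to be idle or to name one incoming and one outgoing edge, so it has at most $1+8\cdot9=73$ actions. One more component has an action $z\in\{0,1\}$.

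An original edge is \emph{violated} if its head names it and its tail does not. The entry edge of input $i$ is violated if it is named and $s[i]=0$. Each original edge and each entry edge has a reward term, equal to $0$ if the edge is violated and to $1$ otherwise. Each exit edge has a term as well. If $z=0$ it is the indicator that the edge is named, and if $z=1$ it is $k_0/k_1$. Every term involves at most two components. Add zero terms until there are $42n$.

Up to an additive constant, $lR$ equals
\[
\one\{z=0\}\,\#\{\text{named exit edges}\}+\one\{z=1\}\,k_0-\#\{\text{violated edges}\}.
\]
For $z=1$ the maximum is $k_0$. For $z=0$, routing along disjoint paths attains $\min\{|s|,k_1\}$.

To see that this is the maximum for $z=0$, walk backward from each named exit edge along named incoming edges. Stop at the first violated edge or entry edge. The walks are vertex-disjoint, because a vertex names only one outgoing edge. So they stop at distinct edges, each of which is violated or is the entry edge of a machine in state $1$. The displayed quantity is therefore at most $|s|$, and it is clearly at most $k_1$.
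\end{proof}

We have used at most $82n\le m$ components, and we pad with trivial ones. Every scope has at most $\max\{2A,73^2\}\le L$ values.

\subsection{The span}

Let $s_t^+$ be the chain in which every machine always plays its special action. Its law does not depend on $b$. Let $\lambda^*$ be the stationary mean of $\rho$, and put
\[
h(s)=\sum_{t\ge1}\big(\E[\rho(s_t^+)\mid s_1^+=s]-\lambda^*\big).
\]
Generate all transitions from independent uniform variables $U_{t,i}$, so that a machine goes to state $1$ when $U_{t,i}$ is below its probability of doing so. Since $\delta+\epsilon\le1-\delta$, this coupling preserves the coordinatewise order. As $\rho$ is nondecreasing, so is $h$.

The actions of the machines affect only the transitions, and $y$ affects only the reward. Hence the special actions together with a maximizing $y$ are greedy, and $(\lambda^*,h)$ solves \eqref{eq:opt}.

After $t$ steps, the chains started from all ones and from all zeros differ in at most $n(1-2\delta)^t$ coordinates on average. Splitting the following sum at $\lceil\ln n/(4\delta)\rceil\le\Lambda/(4\delta)$ gives
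\[
sp(h)\le\frac1l\sum_{t\ge0}\min\{6\sqrt n,\ n(1-2\delta)^t\}
\le\frac1l\Big(\frac{6\sqrt n\,\Lambda}{4\delta}+\frac{\sqrt n}{2\delta}\Big)\le\frac{16Hn}{42n}\le H.
\]

\subsection{The regret}

Draw $b$ uniformly, and draw $s_1$ independently from the stationary law of $s^+$. Let $s_t$ be the learner's trajectory, and let $s_t^-$ be the chain with $\epsilon=0$. Start all three processes at $s_1$ and use the same uniform variables. Then $s_t^-\le s_t\le s_t^+$ and $\E\rho(s_t^+)=\lambda^*$, so
\begin{equation}\label{eq:reglow}
\E R_T\ge\frac1l\sum_{t\le T}\E\big[\phi(|s_t^+|)-\phi(|s_t|)\big].
\end{equation}

\paragraph{Removing the clipping.} Let $G_{t,i}$ be the event that
\[
\sum_{j\ne i}s_t^-[j]\ge k_0\quad\text{and}\quad\sum_{j\ne i}s_t^+[j]\le k_1-1.
\]
Both sums have independent terms and variance at most $n/4$. The first has mean at least $(n-1)/2$. By \eqref{eq:par}, the second has mean at most $(n-1)/2+\sqrt n/16$. Either condition can fail only through a deviation of at least $\sqrt n$ from the mean, so Chebyshev's inequality gives $\PP(G_{t,i})\ge1/2$.

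If any $G_{t,i}$ holds, then $k_0\le|s_t|\le|s_t^+|\le k_1$. Therefore, in all cases,
\begin{equation}\label{eq:unclip}
\phi(|s_t^+|)-\phi(|s_t|)\ge\sum_i\big(s_t^+[i]-s_t[i]\big)\one\{G_{t,i}\}.
\end{equation}

\paragraph{One machine.} Fix $i$. Condition on the learner's internal randomness, and on the initial states, special actions and uniform variables of all other machines. This determines every $G_{t,i}$ and makes $a_t[i]$ a function of $s_1[i],\dots,s_t[i]$. All probabilities in this paragraph are conditional.

Let $\PP_a$ be the law of the trajectory of machine $i$ when $b_i=a$. Let $\PP_0$ be its law when it has no special action and the same initial distribution. The Kullback--Leibler divergence between Bernoulli laws with means $\delta$ and $\delta+\epsilon$ is at most $2\epsilon^2/\delta$. The chain rule gives $\sum_a\mathrm{KL}(\PP_0\|\PP_a)\le2\epsilon^2T/\delta$. By the inequalities of Pinsker and Jensen,
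\[
\frac1A\sum_a\mathrm{TV}(\PP_0,\PP_a)\le\sqrt{\frac{\epsilon^2T}{\delta A}}=\frac19.
\]
Since $\PP_0(s_t[i]=0)\le1/2$, we obtain
\[
\PP(s_t[i]=0,\ a_t[i]=b_i)\le\frac1{2A}+\frac19\le\frac14+\frac19.
\]
On the other hand, $\PP(s_t^+[i]=0)=\delta/(2\delta+\epsilon)\ge4/9$. Thus $u_t=\E[s_t^+[i]-s_t[i]]$ satisfies $u_1=0$ and
\begin{align*}
u_{t+1}&=(1-2\delta)u_t+\epsilon\big[\PP(s_t^+[i]=0)-\PP(s_t[i]=0,\ a_t[i]=b_i)\big]\\
&\ge(1-2\delta)u_t+\epsilon/12.
\end{align*}
Because $\delta T\ge2$, it follows that $u_t\ge\epsilon/(48\delta)$ whenever $t-1\ge T/4$. This covers at least $T/2$ steps.

\paragraph{Conclusion.} Remove the conditioning and combine \eqref{eq:reglow} with \eqref{eq:unclip}:
\[
\E R_T\ge\frac nl\cdot\frac T2\cdot\frac12\cdot\frac{\epsilon}{48\delta}
=\Omega\big(\sqrt{AT/\delta}\big)=\Omega\big(n^{1/4}\sqrt{HLT/\Lambda}\big).
\]
Some pair $(b,s_1)$ attains this average. Substituting the value of $n$ proves Theorem~\ref{thm:lower}. \qed

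\paragraph{Proof of Proposition~\ref{prop:Q}.} Start two coupled copies of $s^+$ that differ only at machine $i$, with the other machines stationary. After $t$ steps they still differ with probability $(1-2\delta-\epsilon)^t$. Independently, the other machines sum to a value in $[k_0,k_1-1]$ with probability at least $1/2$. Hence $sp_i(h)\ge1/(2l(2\delta+\epsilon))$. Summing over $i$ gives $Q(h)=\Omega(1/\delta)$, and here $n=\lfloor m/82\rfloor$. \qed

\section{Standard estimates}\label{app:std}

\begin{lem}\label{lem:hel}
\begin{enumerate}[label=(\roman*)]
\item Let $|\xi|\le B$, and let $\xi$ have mean $0$ and variance $v$ under $\tilde p$. If $\He(p,\tilde p)\le e$, then $|\E_p\xi|\le2\sqrt{ve}+Be$.
\item Consider two laws of a sequence of outcomes observed up to a bounded stopping time. Suppose that along every path the squared Hellinger distances between their conditional laws sum to at most $1/16$. Then their total variation distance is at most $1/4$.
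\end{enumerate}
\end{lem}

\begin{proof}
For (i), write $p-\tilde p=2\sqrt{\tilde p}(\sqrt p-\sqrt{\tilde p})+(\sqrt p-\sqrt{\tilde p})^2$ and apply Cauchy--Schwarz to the first term. For (ii), use $\sum_y\sqrt{p(y)p'(y)}=1-\He(p,p')/2$. Backward induction, with $(1-a)(1-a')\ge1-a-a'$ for $a,a'\ge0$, shows that the joint laws have $\He\le1/16$. Finally, $\mathrm{TV}\le\sqrt{\He}$.
\end{proof}

\begin{lem}\label{lem:count}
Fix a component $i$ and a set of steps. Suppose that in each episode these steps visit each real state-action pair of $i$ at most $N^+$ times. Then the $e_{t,i}$ at these steps sum to at most $d$.
\end{lem}

\begin{proof}
Fix a pair, with count $N_k$ before episode $k$ and $\nu_k$ such visits during it. The episodes with $N_k=0$ contribute at most $1$ to $\sum_k\nu_k/N_k^+$. For the others, $\nu_k/N_k\le2\ln(N_{k+1}/N_k)$. So this sum is at most $1+2\ln T\le\iota$. Multiply by $4W\iota$ and sum over at most $L$ pairs.
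\end{proof}

Call episode $k$ \emph{good} if the true FMDP belongs to $\mathcal M_k$. This is determined when the episode starts. Let $R^k$ be the mean reward of $M_k$.

\begin{lem}\label{lem:reduce}
Both algorithms satisfy
\[
\E R_T\le\E\sum_{k\ \mathrm{good}}\ \sum_{t\text{ in episode }k}\big(\lambda^*-R^k(x_t)\big)+L\tau+4\sqrt{\iota LT}+1.
\]
\end{lem}

\begin{proof}
For the empirical law $\hat p$ of $N$ samples from a law $p$ on at most $W$ points,
\[
\PP(\mathrm{KL}(\hat p\|p)>u)\le(N+1)^W\exp(-Nu)
\]
\citep[Theorem 11.2.1]{cover}. Use this with $\He\le\mathrm{KL}$ for the transitions, and Hoeffding's inequality for the rewards. By a union bound over entries and sample sizes, all episodes are good except with probability
\[
mLT(T+1)\exp(-\iota)+2lLT\exp(-2\iota)\le1/T.
\]
So the other episodes contribute at most $1$.

In a good episode, $|R_j^k-R_j|\le\min\{1,2\sqrt{\iota/N^+}\}$ at each entry. Episodes have at most $\tau$ steps, so $N\ge u-\tau$ at the $u$th visit to an entry. The errors of one reward term therefore sum to at most $L\tau+4\sqrt{\iota LT}$. Average over the terms.
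\end{proof}

\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

\subsection{Imitating a different law}

The next lemma is a transportation inequality in the spirit of \citet{marton}. It charges once for each altered component, however many of its outcomes are altered. Related statements, on biasing a protocol by corrupting about $\sqrt m$ of $m$ parties, are due to \citet{etesami} for one message per party and to \citet{haitner} for many. We give a direct proof of the form we need.

\begin{lem}\label{lem:couple}
Fix a product FMDP, a deterministic policy $\pi$, a history, and finitely many consecutive slots following it. Let $\PP$ be the law of their outcomes under $\pi$, and let $\PP'$ be a law with the same support. Let $p$ and $p'$ be the two conditional laws at slot $(t,i)$, and put
\[
\chi_{t,i}=\sum_y\frac{(p(y)-p'(y))^2}{p'(y)}.
\]
There is a controller that generates an imagined trajectory with law $\PP'$ and plays the actions of $\pi$ along it, such that for every $i$,
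\[
\Pr(\text{the real and imagined states of $i$ ever differ})\le\Big(\E'\sum_t\chi_{t,i}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Initially every component is attached and carries the number $\alpha_i=1$. At slot $(t,i)$, compute $p$ and $p'$ from the imagined history.

If $i$ is attached, its real outcome $y$ has law $p$. Copy it with probability $\min\{1,p'(y)/(\alpha_ip(y))\}$, and otherwise detach $i$ for good. If $i$ is now detached, draw its imagined outcome from the law proportional to $(p'-\alpha_ip)_+$. With $y$ the imagined outcome, replace $\alpha_i$ by
\[
\alpha_i^{\rm new}=\min\{1,\alpha_ip(y)/p'(y)\}.
\]

We claim that, given the imagined history, the components are attached independently with probabilities $\alpha_i$. Assume this before a slot of $i$. Then the event that the imagined outcome is $y$ and $i$ remains attached has probability $\min\{\alpha_ip(y),p'(y)\}$. The remaining mass is exactly $\sum_y(p'-\alpha_ip)_+(y)$. So the event that the outcome is $y$ and $i$ is detached has probability $(p'-\alpha_ip)_+(y)$.

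It follows that the imagined outcome has law $p'$, and that $i$ is attached with conditional probability $\alpha_i^{\rm new}$. The step does not use the status of any other component. This proves the claim and shows that the imagined trajectory has law $\PP'$.

Averaging over $y\sim p'$,
\[
\E(1-\alpha_i^{\rm new})^2\le\sum_yp'(y)\Big(1-\frac{\alpha_ip(y)}{p'(y)}\Big)^2=(1-\alpha_i)^2+\alpha_i^2\chi_{t,i}.
\]
Hence the final value satisfies $\E(1-\alpha_i)^2\le\E'\sum_t\chi_{t,i}$. The probability that $i$ is detached is $\E(1-\alpha_i)$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Bounding the variance}

Let $n=\lfloor H/\omega\rfloor$. Let $g$ be the conditional mean of $h(s_{t_0+1})$ just before slot $(t_0,i_0)$, and put
\[
F=\sum_{t=t_0+1}^{t_0+n}(R(x_t)-\lambda^*)+h(s_{t_0+n+1})-g.
\]
By \eqref{eq:super}, $F$ has mean at most $0$ under every controller. On a trajectory of the greedy policy, \eqref{eq:opt} and \eqref{eq:inc} show that $F$ is the sum of all increments in the window.

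Let $Y$ be the sum of the increments with $i\in I$ in the window, stopped when its absolute value first reaches $39H$. Then $|Y|\le40H$ and $\E Y=0$. Define $\PP'$ by the density $1+Y/(80H)$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:gain}
\E'F=\frac{\E[YF]}{80H}=\frac{\E Y^2}{80H}.
\end{equation}

Let $Z$ and $Z^+$ be the conditional means of the density before and after slot $(t,i)$. They lie in $[1/2,3/2]$, and $p'/p=Z^+/Z$. Therefore
\[
\E'\chi_{t,i}=\E[Z\chi_{t,i}]=\E\frac{(Z^+-Z)^2}{Z^+}\le2\E(Z^+-Z)^2.
\]
These quantities vanish for $i\notin I$, and their sum is at most $2\E Y^2/(80H)^2\le1$.

Run the controller of Lemma~\ref{lem:couple}. By \eqref{eq:lip}, the real value of $F$ is at least its imagined value minus
\[
H+n\sum_iw_i\one\{\text{the two states of $i$ ever differ}\}.
\]
By the lemma and Cauchy--Schwarz, this loss has mean at most $H+n\omega\le2H$. The real value has mean at most $0$, so \eqref{eq:gain} gives $\E Y^2\le160H^2$.

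Thus the sum defining $Y$ is stopped with probability at most $160/39^2<1/8$. The variances $v_{t,i}$ with $i\in I$, summed up to the stopping time or the end of the window, have mean $\E Y^2$. They reach $1280H^2$ with probability at most $1/8$. A union bound proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

In this appendix, sums over $t$ range over good episodes. In episode $k$, increments are taken with $M_k$ and $f=h_k$ along the real trajectory. Lemma~\ref{lem:count} gives $\sum_te_{t,i}\le d$ for each $i$. The number of episodes is at most
\[
1+T/\tau+mL(1+\log_2T)\le K:=1+\sqrt{LT/H}+md.
\]

\paragraph{Regret decomposition.} In a good episode, $\lambda_k\ge\lambda^*$. The optimality equation of $M_k$ and \eqref{eq:inc} give
\[
\lambda^*-R^k(x_t)\le h_k(s_{t+1})-h_k(s_t)-\sum_i\xi_{t,i}.
\]
Sum over $t$ and apply Lemma~\ref{lem:hel}(i) at each slot:
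\begin{equation}\label{eq:dec}
\E\sum_t\big(\lambda^*-R^k(x_t)\big)\le HK+Hmd+2\E\sum_{t,i}\sqrt{v_{t,i}e_{t,i}}.
\end{equation}

\paragraph{Variance along the real trajectory.} Fix $I$ and $\omega$ as in Proposition~\ref{prop:var}. We claim that
\begin{equation}\label{eq:realvar}
\E\sum_t\sum_{i\in I}v_{t,i}\le C\big(H\omega T+H^2K\big).
\end{equation}
Divide the slots of each good episode into consecutive \emph{phases}. A phase that starts in step $t_0$ ends at the first slot at which one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item its $v_{t,i}$ with $i\in I$ sum to at least $1280H^2$;
\item its $e_{t,i}$, over all components, sum to more than $1/16$;
\item the slot is the last one of step $t_0+\lfloor H/\omega\rfloor$;
\item the slot is the last one of the episode.
\end{enumerate}
Each condition is determined before the outcome of the slot is revealed. So whether a phase ends with (a) depends only on the outcomes before its last slot.

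On those slots, the squared Hellinger distances between the true law and the law of $M_k$ sum to at most $1/16$. Under $M_k$, the phase ends with (a) with probability at most $1/4$, by Proposition~\ref{prop:var}. By Lemma~\ref{lem:hel}(ii), the true probability is at most $1/2$, given any history before the phase.

Hence the expected number of phases is at most twice the expected number that end without (a). At most $16md$ phases end with (b), at most $T\omega/H$ with (c), and at most $K$ with (d). Each phase contributes at most $1281H^2$ to the left side of \eqref{eq:realvar}. Since $md\le K$, the claim follows.

\paragraph{Summing over components.} Number the components by decreasing weight, so that $w_i\le q/i$. The block $I_u=\{i\le m:2^u\le i<2^{u+1}\}$ admits $\omega=q2^{-u/2}$. By Cauchy--Schwarz and \eqref{eq:realvar},
\begin{align*}
\E\sum_{t,i}\sqrt{v_{t,i}e_{t,i}}
&\le C\sum_{0\le u\le\log_2m}\sqrt{2^ud\,\big(q2^{-u/2}HT+H^2K\big)}\\
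&\le C\big(m^{1/4}\sqrt{qHdT}+H\sqrt{mdK}\big).
\end{align*}
Finally, $H\sqrt{mdK}\le HK\le\sqrt{HLT}+2Hmd$ and $L\tau\le L+\sqrt{HLT}$. The theorem follows from \eqref{eq:dec} and Lemma~\ref{lem:reduce}. \qed

\section{Proof of Theorem~\ref{thm:small} and Corollary~\ref{cor:epi}}\label{app:small}

\paragraph{Bounded increments.} Suppose $s$ and $s'$ differ only in coordinate $i$. In the model $M_k$, a controller started at $s'$ can follow the optimal policy for $s$ by simulating component $i$ privately. By \eqref{eq:lip} it loses at most $w_i$ per step. Hence $|V_t(s)-V_t(s')|\le\tau w_i$. The coordinates of the next state are independent, so $|\xi_{t,i}|\le\tau w_i$. This gives $|\bar\xi_{t,i}|\le1$ and $\bar v_{t,i}\le1$.

\paragraph{Regret decomposition.} Fix a good episode and condition on the history before it. Number its steps $1,\dots,\tau'$, where $\tau'\le\tau$. Optimism and the case of equality in \eqref{eq:super} give $V_1(s_1)\ge\tau'\lambda^*-H$. Along the imagined trajectory, \eqref{eq:inc} gives
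\[
\sum_tR^k(\hat x_t)=V_1(s_1)+\sum_{t,i}\xi_{t,i}.
\]
Define the \emph{cost} of component $i$ by
\[
J_i=\one\{i\text{ is detached during the episode}\}-\sum_t\bar\xi_{t,i}.
\]
By \eqref{eq:lip},
\begin{equation}\label{eq:cost}
\sum_t\big(\lambda^*-R^k(x_t)\big)\le H+\tau\sum_iw_iJ_i.
\end{equation}

\begin{lem}\label{lem:cost}
Let $E_i$ be the sum of the $e_{t,i}$ over the slots of the episode at which the real outcome of $i$ is copied. Then
\[
\E J_i\le6\eta+1090\,\E E_i/\eta.
\]
\end{lem}

\begin{proof}
A detachment by rule (b) contributes at most $64E_i$ to $J_i$. While $i$ is detached and not lucky, its increments have conditional mean zero. It remains to bound the contributions of the stages that $i$ enters attached.

Condition on the history before the lottery of such a stage. Let $\PP_1$ be the law of the future if $i$ is made lucky, and $\PP_0$ the law if it is not. Let $\beta_1$ and $\beta_0$ be the corresponding probabilities that (a) holds at the end of the stage.

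\emph{The two cases are close.} Whether (a) holds at the end is determined before the last outcome of the stage. It is a function of the imagined outcomes and the lotteries of the other components up to that point. Given the past of this sequence, the conditional laws under $\PP_0$ and $\PP_1$ differ only at the slots of $i$.

At such a slot they are the true law $p$ and the tilted law $\tilde p(1+\bar\xi_{t,i}/256)$. Since $(\sqrt{1+u}-1)^2\le u^2$, their squared Hellinger distance is at most
\[
2e_{t,i}+2\bar v_{t,i}/256^2.
\]
Before the last slot of the stage, these bounds sum to at most $2/64+2048/256^2=1/16$. Lemma~\ref{lem:hel}(ii) gives $\beta_1\ge\beta_0-1/4$.

\emph{A lucky stage.} Under $\PP_1$, each $\bar\xi_{t,i}$ in the stage has conditional mean $\bar v_{t,i}/256$. So the expected contribution, including the detachment, is at most $1-4\beta_1$.

\emph{An attached stage.} Under $\PP_0$, Lemma~\ref{lem:hel}(i) bounds the conditional mean of $-\bar\xi_{t,i}$ by
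\[
2\sqrt{\bar v_{t,i}e_{t,i}}+e_{t,i}\le\frac{\eta}{1025}\bar v_{t,i}+\frac{1026}{\eta}e_{t,i}.
\]
The first terms sum to at most $\eta$ over a stage. The second terms sum to at most $1026E_i/\eta$ over the episode, and we set them aside.

\emph{Summing the stages.} Averaging over the lottery, the remaining contribution of the stage is at most
\[
\eta(1-4\beta_1)+\eta\le\eta(3-4\beta_0)\le3\eta(1-\beta_0).
\]
With probability $(1-\eta)(1-\beta_0)$, the component is not made lucky and the stage ends without (a). It then enters no later stage attached. So these events are disjoint across stages, and the expected sum of $1-\beta_0$ over the stages entered attached is at most $1/(1-\eta)\le2$. The remaining contributions therefore total at most $6\eta$. Adding $(64+1026/\eta)\E E_i$ proves the lemma.
\end{proof}

\paragraph{Summing the episodes.} At a copied slot, the imagined pair of $i$ is its real pair. Suppose a pair occurs at $\nu$ copied slots of an episode. Rule (b) gives $(\nu-1)\cdot4W\iota/N^+\le1/64$, and hence $\nu\le N^+$. By Lemma~\ref{lem:count}, the $E_i$ of all episodes sum to at most $d$.

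Let $K=\lceil T/\tau\rceil$. Combining \eqref{eq:cost} with Lemmas~\ref{lem:reduce} and~\ref{lem:cost},
\begin{equation}\label{eq:final}
\E R_T\le HK+Cq\tau\big(\eta K+d/\eta\big)+C\sqrt{dT}.
\end{equation}

If $T<q^2Hd$, Theorem~\ref{thm:small} follows from $R_T\le T$. Otherwise $q\eta\le1/2$, so $H/(q\eta)\le\tau\le2H/(q\eta)$. The right side of \eqref{eq:final} is then at most
\[
C\big(q\eta T+Hd/\eta^2+\sqrt{dT}\big).
\]
Each of the three terms is $O((q^2HdT^2)^{1/3})$. \qed

\paragraph{Proof of Corollary~\ref{cor:epi}.} The benchmark is now the optimal value of each episode. In a good episode it is at most $V_1(s_1)$, so \eqref{eq:final} holds without the term $HK$. If $K\ge d$, the stated choice of $\eta$ gives $O(q\tau\sqrt{dK})=O(q\sqrt{\tau dT})$. If $K<d$, then $q\sqrt{\tau dT}>T$ and there is nothing to prove. \qed

\end{document}
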